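# Sharp Orders for Learning the Continuous Value Function from Discrete-Time Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the optimal value function of a discounted deterministic control problem can be learned if state and accumulated cost are observed only after time steps of small length $h$. We study the worst case over problems in dimension at least two whose data have $\nu\ge1$ bounded derivatives and depend on the action through finitely many known functions. The discount rate is assumed to exceed the Lipschitz constant of the dynamics. With controls that are constant during a step, the best error of any learning method is of order $h^{\nu}$. If a fixed, sufficiently large number $S$ of switching times is allowed inside the step, it is of order $h^{2\nu}$. For $\nu\ge2$ and $S\ge 8\nu$ we obtain the sharp order $(h/S)^{2\nu}$ in both parameters. The lower bounds hold for exact observations at all states. The upper bounds need polynomially many observations of polynomial accuracy. In contrast, the value function of Q-learning needs exponentially many control functions to reach order $2\nu$.

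**AMS Subject Classification:** 49L20, 65Y20, 68T05, 93B30, 93C57

**Keywords:** learning optimal control, sampled data, lower bounds, system aliasing, Q-function

**Running Head:** Sharp Orders for Learning the Value Function

## 1 Introduction

An agent who learns to control a continuous process usually sees it only at discrete times. Part of its error is caused by the algorithm it uses. Another part cannot be avoided, because different processes may produce the same observations. The purpose of this paper is to determine the size of the second part.

We use the framework of Pareigis [7]. There the agent has a finite set $A_h$ of control functions on $[0,h[$. It applies one of them and observes the subsequent state and the cost of the step. These data define a Q-function and a value function $V_h$, which is approximated on a grid of width $k$. For Lipschitz data, [7] states the bound $C(\sqrt h+k/\sqrt h)$ for the distance to the continuous value function $V$. A special feature of this framework is that the elements of $A_h$ need not be constant. We show how much can be gained from this freedom.

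For known dynamics, the error of time discretization was estimated by Capuzzo Dolcetta and Ishii [2]. Sandberg [8] proved order one for Lipschitz differential inclusions without convexity. For unknown dynamics, Zhu [13] and Zhu, Zhang and Zhang [14] insert difference quotients of observed states into the continuous Bellman equation and reach any given order for sufficiently smooth data. See [11] for finite samples. In [11] and [14] the action is constant between observations. The running cost in [14] is observed pointwise, whereas here its integral is observed.

That different systems can have the same sampled flow is known as system aliasing, see [12] and [14]. It is also known that varying inputs help. Sontag, Wang and Megretski [9] show that pulses of varying width identify generic bilinear systems, although steps do not. Fast inputs are used to identify linear systems from slow outputs [3]. We know of no earlier matching bounds for the worst-case error in $V$ over a nonlinear smoothness class.

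Our class is defined in section 2. It consists of problems in dimension $n\ge2$ with $\nu$ bounded derivatives, a discount rate above the Lipschitz constant of the dynamics, and a finite-dimensional dependence on the action. The last condition is no restriction if the set of actions is finite. The case $\nu=1$ corresponds to the regularity assumed in [7].

In section 3 we prove the lower bounds. With $M$ control functions, the worst-case error of $V_h$ is at least $c(h/\log 2M)^{\nu}$. With constant controls, no learning method has a worst-case error below $ch^\nu$. With $S$ switching times, no method gets below $c(h/(S+1))^{2\nu}$, even if it uses arbitrarily short pulses and exact observations at every state.

Section 4 shows that the exponents $\nu$ and $2\nu$ are attained. For $\nu\ge2$ the dependence on $S$ is attained as well. For example, with Lipschitz data and two actions, three control functions determine $V$ up to $O(h^2)$, whereas $V_h$ needs $e^{c/h}$ control functions for this accuracy. The reason for the doubling is that the observations force certain Lie brackets to vanish. What remains is a product of two interpolation errors.

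All results concern information and worst-case errors. We make no claim about computing time or about statistical noise.

## 2 Formulation of the learning problem

Let $n\ge2$, let $G$ be the closed unit ball of $\mathbb R^n$, and let $A$ be a compact set of actions. For a measurable control $a(\cdot)$ with values in $A$, let $\varphi_{x,a}$ solve $\dot\varphi=f(\varphi,a(t))$, $\varphi(0)=x$. With a known discount rate $\rho>0$ we put

$$r_h(x,a)=\int_0^he^{-\rho t}g(\varphi_{x,a}(t),a(t))\,dt,\qquad J(x,a)=r_\infty(x,a),\qquad V(x)=\inf_{a(\cdot)}J(x,a).$$

We assume that

$$f(x,a)=f_0(x)+\sum_{i=1}^m\theta_i(a)f_i(x),\qquad g(x,a)=g_0(x)+\sum_{i=1}^m\theta_i(a)g_i(x),\tag{1}$$

where $m\ge1$ and the $f_i,g_i$ are unknown. The $\theta_i:A\to[-1,1]$ are known and continuous, and there are actions $a_0,\dots,a_m$ with $\theta_i(a_j)=\delta_{ij}$. In particular $\theta_i(a_0)=0$.

Every finite-dimensional space of continuous functions on $A$ that contains the constants has a basis $1,\theta_1,\dots,\theta_m$ of this kind: take the Lagrange functions for points $a_j$ that maximize the modulus of the interpolation determinant. Thus (1) covers finite action sets as well as affine or polynomial dependence on the action.

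Fix an integer $\nu\ge1$ and constants $L>0$ and $0<L_f<\rho$. Let $\|\cdot\|_\nu$ be the norm of $W^{\nu,\infty}(\mathbb R^n)$. The class $\mathcal P_\nu$ consists of the problems (1) with the following properties:

- $\|f_i\|_\nu\le L$ and $\|g_i\|_\nu\le L$ for $i=0,\dots,m$, and $g\ge0$,
- $f(\cdot,a)$ has Lipschitz constant at most $L_f$ for every $a\in A$,
- trajectories starting in $G$ remain in $G$.

Throughout, $0<h\le h_0\le 1$. The positive constants $h_0,c,C$ and the constants in $O(\cdot)$ depend only on $n,m,\nu,L,L_f,\rho$.

Let $A_h$ be a set of measurable controls on $[0,h[$. A *sample* consists of a state $x\in 2G$, a control $a\in A_h$ and the observation $(\varphi_{x,a}(h),r_h(x,a))$. We admit the larger ball $2G$ to avoid boundary effects. We say that $A_h$ *has at most $S$ switching times* if there is a set $\Sigma$ of at most $S$ points such that every $a\in A_h$ is constant on every component of $]0,h[\,\setminus\Sigma$.

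For finite $A_h$, the semi-discrete value function $V_h=\min_aQ_h(\cdot,a)$ of [7] is the infimum of $J$ over all concatenations of elements of $A_h$. A general learning method may process the samples in any other way. Its limits are described by the following quantity, which is the diameter of information in the sense of [10].

**Definition 2.1** *Two problems $(f,g)$ and $(\tilde f,\tilde g)$ in $\mathcal P_\nu$ are $\varepsilon$-close on $A_h$ if*

$$|\varphi_{x,a}(h)-\tilde\varphi_{x,a}(h)|+|r_h(x,a)-\tilde r_h(x,a)|\le\varepsilon\qquad\text{for all }x\in2G,\ a\in A_h .$$

*The ambiguity $\operatorname{amb}(A_h,\varepsilon)$ is the supremum of $\sup_G|V-\tilde V|$ over all such pairs.*

Suppose that each observation has an error of at most $\varepsilon\ge0$ in the norm of Definition 2.1. We will use the following scheme.

```
FIT(samples, ε)
    choose a problem in P_ν that reproduces all samples within ε
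    return the optimal value function of this problem
```

**Lemma 2.2** *Every deterministic learning method that uses samples from $2G\times A_h$, chosen adaptively or not, has a worst-case error of at least $\frac12\operatorname{amb}(A_h,\varepsilon)$. If for each $a\in A_h$ every point of $2G$ is within distance $k$ of a state sampled with $a$, then* FIT *has an error of at most $\operatorname{amb}(A_h,2\varepsilon+Ck)$.*

**Proof.** The exact observations of one of two $\varepsilon$-close problems are admissible for both. On these data the method returns a single function, whose distance from $V$ or from $\tilde V$ is at least $\frac12\sup_G|V-\tilde V|$.

For the second claim, note that the true problem is a possible choice in FIT. The chosen and the true problem differ by at most $2\varepsilon$ on the samples. Their observations are Lipschitz in $x$, so they are $(2\varepsilon+Ck)$-close. □

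## 3 Lower bounds

### 3.1 A family of test problems

Fix an even function $b\in C_c^\infty(]-1,1[)$ with $0\le b\le1$ and $b=1$ on $[-\frac12,\frac12]$. Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane, and put

$$y=\sqrt{x_1^2+x_2^2}-\tfrac12,\qquad z=(x_3,\dots,x_n),\qquad \chi_0=b(4y)\,b(4|z|),\qquad\chi=b(8y)\,b(8|z|).$$

For $n=2$ we read $z=0$. The function $\chi_0$ is supported in the interior of $G$ and equals one on the ring $\mathcal R=\{|y|\le\frac18,\ |z|\le\frac18\}$. The function $\chi$ is supported in the interior of $\mathcal R$.

The *base problem* is $f=\omega\chi_0\partial_\vartheta$, $g=L/2$. Fix a constant $\omega_0\le1$ such that $\|f\|_\nu\le L/2$ and $\operatorname{Lip}f\le L_f/2$ for $\omega\le\omega_0$. Then choose $\omega\in[\omega_0/2,\omega_0]$ such that $2\pi/\omega$ is an integer multiple of $h$. On $\mathcal R$ the variable $\tau=\vartheta/\omega$ is a clock, $\dot\tau=1$, and $h$-periodic functions of $\tau$ are well defined.

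We will add multiples of $\chi\partial_y$ to $f$ and functions supported in $\mathcal R$ to $g$, keeping the form (1). The result is in $\mathcal P_\nu$ as soon as the derivatives of the added terms with respect to $(\tau,y,z)$, of orders $0$ to $\nu$, are below a fixed constant. In each example these derivatives are $O(\kappa)$, and $\kappa>0$ is a sufficiently small constant.

The ring and its complement stay invariant, so only starting points in $\mathcal R$ need to be examined. There $\dot\tau=1$ and $z$ is constant. We write $x^*$ for the point $\tau=y=z=0$.

### 3.2 The Q-function

The first bound comes from a counting argument of the type used for metric entropy [6].

**Theorem 1** *Let $A_h$ consist of $M$ measurable controls. Then there is a problem in $\mathcal P_\nu$ with*

$$V_h(x^*)-V(x^*)\ge c\Big(\frac h{\log 2M}\Big)^{\nu}.$$

**Proof.** Put $N=\lceil16h^{-1}\log2M\rceil$, $\ell=1/N$ and $t_j=(j-\frac14)\ell$. For $\sigma\in\{-1,1\}^N$ and $0\le\tau<2\pi/\omega$ define

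$$f=\omega\chi_0\partial_\vartheta+\kappa(2\theta_1(a)-1)\chi\partial_y,\qquad
g=\frac L2-\kappa^{\nu+1}\ell^\nu\chi\sum_{j=1}^Nb\Big(\frac{4(\tau-t_j)}\ell\Big)\,b\Big(\frac{4y}{\kappa\ell}-\sigma_j\Big).$$

The first factor of the $j$-th term is supported in the second half of $[(j-1)\ell,j\ell]$. The second factor equals one for $|y-\sigma_j\kappa\ell/4|\le\kappa\ell/8$ and vanishes for $\sigma_jy\le0$.

Near $y=0$ the actions $a_0$ and $a_1$ give $\dot y=-\kappa$ and $\dot y=\kappa$. Starting at $x^*$, we can therefore reach the set where the second factor is one during the first half of each interval, and stay there during the second half. This can be repeated in every revolution. The resulting control has the smallest possible running cost at all times, so it is optimal.

Now fix any trajectory from $x^*$ on $[0,1]$. It does not depend on $\sigma$. Call $j$ *missed* if $\sigma_jy(t)\le0$ on at least half of the interval $|t-t_j|\le\ell/8$. Each missed index adds at least $c\ell^{\nu+1}$ to the optimal cost. Whether $j$ is missed depends only on $\sigma_j$, and it is missed for at least one of the two signs.

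Choose the signs independently and uniformly. By Hoeffding's inequality [4], fewer than $N/4$ indices are missed with probability at most $e^{-N/8}$. Concatenations of elements of $A_h$ produce at most $M^{2/h}$ trajectories on $[0,1]$, and $M^{2/h}e^{-N/8}<1$. Hence for some $\sigma$ each of them misses at least $N/4$ indices. This gives $V_h(x^*)-V(x^*)\ge c\ell^\nu$. □

In particular, an estimate $V_h-V\le Ch^{2\nu}$ on all of $\mathcal P_\nu$ requires $2M\ge e^{c/h}$.

### 3.3 Equidistant switching times

We turn to bounds for arbitrary learning methods. For a smooth $h$-periodic function $\psi(\tau)$ and a smooth function $\gamma$ supported in $\mathcal R$, let $P(\psi,\gamma)$ be the problem

$$f=\omega\chi_0\partial_\vartheta+\psi'(\tau)\chi\partial_y,\qquad g=\frac L2+\theta_1(a)\gamma .$$

Let $\Theta_u$ be the flow of $\chi\partial_y$. A trajectory starting at $(\tau_0,y_0,z)\in\mathcal R$ satisfies, for every control,

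$$y(t)=\Theta_{\psi(\tau_0+t)-\psi(\tau_0)}(y_0).\tag{2}$$

Thus $y(h)=y_0$, and the observed subsequent state depends neither on $\psi$ nor on $\gamma$.

Write $\gamma^-=\max(-\gamma,0)$. Using $a_1$ where $\gamma<0$ and $a_0$ elsewhere, we obtain

$$V(x^*)\le\frac L{2\rho}-\int_0^\infty e^{-\rho t}\gamma^-(\varphi_{x^*}(t))\,dt .\tag{3}$$

If $\gamma$ vanishes along this trajectory, then $V(x^*)=L/(2\rho)$.

**Theorem 2** *Let $q\ge1$ be an integer, and let every $a\in A_h$ be constant between consecutive multiples of $h/q$. Then*

$$\operatorname{amb}(A_h,0)\ge c\,(h/q)^\nu .$$

**Proof.** Put $\delta=h/q$ and

$$\psi(\tau)=\kappa\delta^{\nu+1}\sin(2\pi\tau/\delta),\qquad \gamma=\kappa y\chi,\qquad\tilde\gamma=\gamma-\rho^{-1}\psi'(\tau)\,\chi\,\partial_y\gamma .$$

We compare $P(0,\gamma)$ with $P(\psi,\tilde\gamma)$. Along any trajectory of either problem,

$$e^{-\rho t}\Big(g-\frac L2\Big)=-\frac{\theta_1(a(t))}\rho\,\frac d{dt}\big(e^{-\rho t}\gamma(y(t),z)\big).$$

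By (2), $y(j\delta)=y_0$ in both problems. Since $a\in A_h$ is constant on $]j\delta,(j+1)\delta[$, the two costs on this interval are equal. Hence the problems are $0$-close on $A_h$.

Now start at $x^*$. In the first problem $y\equiv0$, so $V(x^*)=L/(2\rho)$. In the second, $y(t)=\psi(t)$ and $\tilde\gamma=\kappa(\psi(t)-\psi'(t)/\rho)$. This is a sinusoid with period $\delta$ and amplitude at least $c\delta^\nu$. The assertion follows from (3). □

### 3.4 Arbitrary switching times

A short pulse would detect the oscillation in the last example. We now use two perturbations with disjoint supports. The first shifts the state by about $\delta^{\nu+1}$. The second is an oscillating cost with slope about $\delta^{\nu-1}$. The shift affects the cost only if the step starts inside the first support, and for those starting points the oscillation will be invisible to $A_h$.

**Lemma 3.1** *Let $0<\delta\le h/8$. Let $\zeta$ be smooth and supported in $[2\delta,h-2\delta]$, with $|\zeta^{(j)}|\le C\delta^{-j}$ for $0\le j\le\nu$ and $\int\zeta^-\ge h/16$. Suppose that*

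$$\Big|\int_0^h\theta_1(a(t))\,\zeta(\sigma+t)\,dt\Big|\le\varepsilon\qquad\text{for all }a\in A_h,\ |\sigma|\le\delta.\tag{4}$$

*Then $\operatorname{amb}(A_h,\varepsilon)\ge c\delta^{2\nu}$.*

**Proof.** Let $\hat\zeta$ be the $h$-periodic extension of $e^{\rho\tau}\zeta(\tau)$ from $[0,h]$. Let $\psi$ be the $h$-periodic extension of $-\kappa\delta^{\nu+1}b(\tau/\delta)$ from $[-h/2,h/2]$. The supports of $\hat\zeta$ and $\psi$ are disjoint. Put

$$\gamma=\hat\zeta(\tau)\,w(y,z),\qquad w=\kappa\delta^{\nu-1}\,y\,b(y/\delta)\,\chi ,$$

and compare $P(0,\gamma)$ with $P(\psi,\gamma)$.

In the first problem $y(t)=y_0$. In the second, (2) gives $y(t)=y_1:=\Theta_{-\psi(\tau_0)}(y_0)$ at all times at which $\hat\zeta\ne0$. The local costs therefore differ by

$$\big(w(y_1,z)-w(y_0,z)\big)\int_0^he^{-\rho t}\theta_1(a(t))\,\hat\zeta(\tau_0+t)\,dt .\tag{5}$$

If $\psi(\tau_0)=0$, the first factor vanishes. Otherwise $\tau_0\equiv\sigma$ modulo $h$ with $|\sigma|<\delta$. In this case $\hat\zeta(\tau_0+t)=e^{\rho(\sigma+t)}\zeta(\sigma+t)$ for $0\le t\le h$. By (4), the modulus of (5) is then at most $2\kappa\delta^\nu e^{\rho\delta}\varepsilon\le\varepsilon$. So the problems are $\varepsilon$-close on $A_h$.

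Now start at $x^*$. The first problem has the value $L/(2\rho)$. In the second, $y_1=\kappa\delta^{\nu+1}$, so that $\gamma=\kappa^2\delta^{2\nu}\hat\zeta(t)$ along the trajectory. By (3), the values differ by at least

$$\frac{\kappa^2\delta^{2\nu}}{1-e^{-\rho h}}\int\zeta^-\ \ge\ \frac{\kappa^2}{16\rho}\,\delta^{2\nu}.\qquad\Box$$

**Theorem 3**

*(a) If $A_h$ has at most $S$ switching times, then*

$$\operatorname{amb}(A_h,0)\ge c\Big(\frac h{S+1}\Big)^{2\nu}.$$

*(b) If $A_h$ consists of $M$ arbitrary measurable controls, then for every integer $K\ge1$*

$$\operatorname{amb}(A_h,2^{-K})\ge c\Big(\frac h{MK}\Big)^{2\nu}.$$

**Proof.** (a) Put $\delta=h/(12(S+1))$ and divide $[0,h]$ into $2(S+1)$ cells of length $6\delta$. At least $S+1$ cells have no switching time in their interior. Let $t_j$ be their midpoints, and put

$$\zeta(t)=\sum_jb'\big((t-t_j)/\delta\big).$$

Each term has mean zero, and its support stays inside its cell under shifts of size at most $\delta$. Thus (4) holds with $\varepsilon=0$. Moreover $\int\zeta^-\ge(S+1)\delta=h/12$, so Lemma 3.1 applies.

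(b) Put $\ell=h/(8MK)$ and $\delta=\ell/12$. Divide $[0,h]$ into $2MK$ cells of length $4\ell$ with midpoints $t_j$. As in [5, Section 1.3], let $\beta$ be the convolution of $b(\cdot/\ell)$ with $K$ copies of the uniform probability density on $[-\frac\ell{2K},\frac\ell{2K}]$. Then $\beta\ge0$, $\int\beta\ge\ell$, and $\beta$ is supported in $[-\frac32\ell,\frac32\ell]$. Differentiating either the factor $b$ or each uniform density once gives

$$|\beta^{(j)}|\le C\ell^{-j}\quad(j\le\nu),\qquad|\beta^{(K)}|\le(2K/\ell)^K .$$

Consider $\zeta=\sum_j\lambda_j\beta(\cdot-t_j)$ with $\lambda\in[-1,1]^{2MK}$, subject to the $MK$ homogeneous linear conditions

$$\int_0^h\theta_1(a(t))\,\zeta^{(l)}(t)\,dt=0,\qquad a\in A_h,\ 0\le l<K .$$

At a vertex of this polytope at least $MK$ coordinates of $\lambda$ are $\pm1$. After replacing $\lambda$ by $-\lambda$ if necessary, at least $MK/2$ of them equal $-1$. Hence $\int\zeta^-\ge MK\ell/2=h/16$. By Taylor's formula in $\sigma$, the left side of (4) is at most

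$$h\,\frac{(2K\delta/\ell)^K}{K!}\le\Big(\frac e6\Big)^K\le2^{-K}.$$

Lemma 3.1 gives the assertion. □

The two problems in Lemma 3.1 have the same cost function. Theorem 3 therefore also applies to an agent who knows $g$.

## 4 Control sets of optimal order

We include the cost in the state. For $\xi=(x,v)\in\mathbb R^{n+1}$ put

$$Y(\xi)=(f_0(x),\ \rho v+g_0(x)),\qquad Z^i(\xi)=(f_i(x),\ g_i(x)),\quad i=1,\dots,m .$$

The time-$h$ map of $\dot\xi=Y+\sum_i\theta_i(a(t))Z^i$ is

$$\Phi_a(x,v)=\big(\varphi_{x,a}(h),\ e^{\rho h}(v+r_h(x,a))\big).$$

We write $e^{tX}$ for the flow of a vector field $X$. A tilde marks the objects of a second problem, and

$$\eta=\tilde Y-Y .$$

If the two problems are $\varepsilon$-close on $A_h$, then $|\Phi_a-\tilde\Phi_a|\le C\varepsilon$ for $a\in A_h$ and $|x|\le2$. These maps are uniformly bi-Lipschitz. The estimate therefore passes to their inverses and to compositions with a bounded number of factors.

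All estimates in this section are uniform on sets $\{|x|\le R,\ |v|\le R\}$, beginning with $R=2$. Following a flow for a time $O(h)$, or convolving at a scale below $h$, reduces $R$ by $O(h)$. Each proof uses a bounded number of successive reductions. For small $h_0$ we thus keep $R\ge\frac32$, and we do not mention the domain again.

**Lemma 4.1** *Suppose that two problems in $\mathcal P_\nu$ satisfy $|\Phi_a-\tilde\Phi_a|\le hD$ on $G\times\{0\}$ for every measurable control $a$ on $[0,h[$. Then $|J(x,a)-\tilde J(x,a)|\le CD$ for all $x\in G$ and all controls. In particular $\sup_G|V-\tilde V|\le CD$.*

**Proof.** Since $\rho>L_f$, Gronwall's lemma shows that $J(\cdot,a)$ is Lipschitz, uniformly in $a$. Let $D^*$ be the supremum of $|J-\tilde J|$ over $G$ and all controls. The identity

$$J(x,a)=r_h(x,a)+e^{-\rho h}J(\varphi_{x,a}(h),a(\cdot+h))$$

and the invariance of $G$ give $D^*\le ChD+e^{-\rho h}D^*$. □

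### 4.1 Constant controls

The following estimate rests on numerical differentiation along trajectories, as in [13] and [14]. We include the proof for our regularity assumptions.

**Proposition 4.2** *If $A_h$ consists of the constant controls $a_0,\dots,a_m$, then $\operatorname{amb}(A_h,h^{\nu+1})\le Ch^\nu$.*

**Proof.** Let $X$ be $Y$ or $Y+Z^i$. The curve $t\mapsto e^{tX}\xi-e^{t\tilde X}\xi$ has a bounded derivative of order $\nu+1$. It is $O(h^{\nu+1})$ at $t=0,h,\dots,\nu h$. Its Taylor polynomial of degree $\nu$ at zero is therefore $O(h^{\nu+1})$ at these $\nu+1$ points. Hence the linear coefficient $X(\xi)-\tilde X(\xi)$ is $O(h^\nu)$. Gronwall's lemma gives $|\Phi_a-\tilde\Phi_a|\le Ch^{\nu+1}$ for all measurable $a$, and Lemma 4.1 applies. □

### 4.2 Lipschitz data

**Theorem 4** *Let $\nu=1$ and $s=h^2$. Let $A_h$ consist of the constant control $a_0$ and the $2m$ controls that equal $a_i$ on $[0,js[$ and $a_0$ on $[js,h[$, for $1\le i\le m$ and $j=1,2$. Then*

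$$\operatorname{amb}(A_h,h^5)\le Ch^2 .$$

**Proof.** Take two $h^5$-close problems. Since $e^{hY}=\mathrm{id}+hY+O(h^2)$, the control $a_0$ gives $|\eta|\le Ch$.

Fix $i$ and write $Z=Z^i$, $\alpha=e^{s(Y+Z)}$ and $\beta=e^{sY}$. The maps $e^{hY}$ and $e^{(h-js)Y}\alpha^j$, $j=1,2$, are observed. The maps

$$B=\beta^{-1}\alpha,\qquad F=(\beta^{-2}\alpha^2)B^{-1}=\beta^{-1}B\beta$$

are compositions of these and their inverses. Hence $|B-\tilde B|+|F-\tilde F|\le Ch^5=Cs^2h$.

Since the vector fields are Lipschitz,

$$B=\mathrm{id}+sZ+O(s^2),\qquad F^{\pm1}=\mathrm{id}\pm sZ+O(s^2),\qquad\operatorname{Lip}(B-\mathrm{id})\le Cs .$$

The first relation, used for both problems, gives

$$|Z-\tilde Z|\le Ch^2.\tag{6}$$

Put $d=\tilde\beta-\beta$. Then $d=s\eta+O(s^2)=O(sh)$. We have $\beta F=B\beta$ and $\tilde\beta F=B\tilde\beta+O(s^2h)$. Subtraction yields

$$d(F\xi)=B(\tilde\beta\xi)-B(\beta\xi)+O(s^2h)=d(\xi)+O(s|d(\xi)|)+O(s^2h)=d(\xi)+O(s^2h).$$

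For integers $|l|\le h/s$ it follows that $d(F^l\xi)=d(\xi)+O(sh^2)$. We also have $F^l\xi=\xi+lsZ(\xi)+O(h^2)$. We divide the first of these relations by $s$ and use that $\eta$ is Lipschitz. Since the points $ls$ have spacing $h^2$, this gives

$$\eta(\xi+uZ^i(\xi))=\eta(\xi)+O(h^2)\qquad\text{for }|u|\le h,\ 1\le i\le m.\tag{7}$$

Now let $a$ be any measurable control, and put $u_i(t)=\int_0^t\theta_i(a)$. By (6) and $|\eta|\le Ch$, the trajectories of both problems starting at $\xi$ stay within $O(h^2)$ of the curve

$$p(t)=\xi+tY(\xi)+\sum_iu_i(t)Z^i(\xi),\qquad0\le t\le h .$$

We insert this into the two integral equations and use (6) again:

$$\tilde\Phi_a(\xi)-\Phi_a(\xi)=\int_0^h\eta(p(t))\,dt+O(h^3).$$

Next we apply (7) once for each $i$. Moving the base point of $Z^i$ by $O(h)$ changes $u_iZ^i$ only by $O(h^2)$. Hence $\eta(p(t))=\eta(\xi+tY(\xi))+O(h^2)$, and

$$\tilde\Phi_a(\xi)-\Phi_a(\xi)=\int_0^h\eta(\xi+tY(\xi))\,dt+O(h^3).$$

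The integral does not depend on $a$. For $a\equiv a_0$ the left side is $O(h^5)$, so the integral is $O(h^3)$. Thus $|\tilde\Phi_a-\Phi_a|\le Ch^3$ for all $a$, and Lemma 4.1 applies. □

### 4.3 Smoother data

Let $\nu\ge2$. We will compute with smooth vector fields, but all constants will involve only derivatives up to order $\nu$. Put

$$[U,W]=DW\,U-DU\,W,\qquad\mathcal T_tW=(De^{tY})^{-1}\,W\circ e^{tY}.$$

We use the standard rules (see [1])

$$\mathcal T_\sigma\mathcal T_t=\mathcal T_{\sigma+t},\qquad\mathcal T_t[U,W]=[\mathcal T_tU,\mathcal T_tW],\qquad\partial_t\mathcal T_tW=\mathcal T_t[Y,W]=[Y,\mathcal T_tW].$$

The substitution $\xi(t)=e^{tY}\pi(t)$ gives the variation of constants formula

$$\Phi_a=e^{hY}\circ\Pi_a,\qquad\text{where }\Pi_a\text{ is the time-}h\text{ map of }\ \dot\pi=\sum_i\theta_i(a(t))\,(\mathcal T_tZ^i)(\pi).\tag{8}$$

Suppose that $W$ has bounded derivatives up to order $\nu$. Each bracket with $Y$ uses one derivative, and $e^{tY}$ has bounded first and second derivatives because $\nu\ge2$. Hence, for $0\le t\le h$, the family $W_t=\mathcal T_tW$ satisfies

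$$|\partial_t^jW_t|\le C\quad(0\le j\le\nu),\qquad|D\partial_t^jW_t|\le C\quad(0\le j\le\nu-1).\tag{9}$$

The next lemma is the source of the doubled exponent. If the bracket of two such families vanishes on $2\nu$ neighbouring diagonals, then the smoothness of both families can be used at once.

**Lemma 4.3** *Let $\nu\ge2$ and $0<s\le\delta\le1$. Let $U_t$ and $W_t$, $0\le t\le\delta$, be smooth families of vector fields on a ball, both satisfying (9). Let $\langle\cdot\rangle$ be the mean with respect to a probability measure on this ball. Suppose that*

$$|\langle[U_\sigma,W_{\sigma+ls}]\rangle|\le\epsilon\qquad\text{for }l=0,\dots,2\nu-1\text{ and }0\le\sigma\le\delta-ls.\tag{10}$$

*Then for $0\le t\le\delta$*

$$|\langle[U_0,W_t]\rangle|\le C\big(\delta^{2\nu-1}+s+(\delta/s)^{2\nu-1}\epsilon\big).$$

**Proof.** By (9), $[U_0,W_t]$ is Lipschitz in $t$. At the price of the term $Cs$ we may assume that $t=ps$ with an integer $0\le p\le N:=\delta/s$. Write $u_j=U_{js}$ and $w_j=W_{js}$, and let $\Delta$ be the forward difference in $j$. By (9),

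$$|\Delta^\nu u_j|+|\Delta^\nu w_j|\le Cs^\nu,\qquad|D\Delta^{\nu-1}u_j|+|D\Delta^{\nu-1}w_j|\le Cs^{\nu-1}.\tag{11}$$

Terms with a vanishing binomial coefficient are omitted below, so all indices stay between $0$ and $p$.

Newton's formula with remainder reads

$$w_p=\sum_{l<\nu}\binom pl\Delta^lw_0+\sum_{j=0}^{p-\nu}K_j\,\Delta^\nu w_j,\qquad K_j=\binom{p-1-j}{\nu-1}.$$

The sequence $K_j$ is monotone, and $0\le K_j\le N^{\nu-1}$. By (10), the first sum contributes $O(N^{\nu-1}\epsilon)$ to $\langle[u_0,w_p]\rangle$.

In the $j$-th term of the second sum we expand $u_0$ backwards from the index $j$. Newton's formula of order $d\ge1$ for the reversed sequence gives

$$u_0=\sum_{l<d}(-1)^l\binom jl\Delta^lu_{j-l}+R_j^d,\qquad R_j^d=(-1)^d\sum_{i=0}^{j-d}\binom{i+d-1}{d-1}\Delta^du_i.\tag{12}$$

Put $R_j=R_j^\nu$. Then

$$|R_j|\le C\delta^\nu,\qquad\sum_j|R_{j+1}-R_j|\le C\delta^\nu,\qquad|DR_j|\le C\delta^{\nu-1}.\tag{13}$$

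The first two estimates follow directly from (11) and (12). For the third we apply (11) to the identity $R_j=R_j^{\nu-1}+(-1)^\nu\binom j{\nu-1}\Delta^{\nu-1}u_{j-\nu+1}$.

The field $u_0-R_j$ is a combination of $u_{j-\nu+1},\dots,u_j$ with coefficients $O(N^{\nu-1})$. The field $\Delta^\nu w_j$ is a combination of $w_j,\dots,w_{j+\nu}$ with bounded coefficients. All differences of these indices lie between $0$ and $2\nu-1$. Hence (10) gives $\langle[u_0-R_j,\Delta^\nu w_j]\rangle=O(N^{\nu-1}\epsilon)$. Summing over $j$, we obtain

$$\langle[u_0,w_p]\rangle=\Big\langle\sum_jK_j\,(D\Delta^\nu w_j)\,R_j-\sum_jK_j\,(DR_j)\,\Delta^\nu w_j\Big\rangle+O(N^{2\nu-1}\epsilon).$$

By (11) and (13), the second sum is at most $CN\cdot N^{\nu-1}\delta^{\nu-1}s^\nu=C\delta^{2\nu-1}$.

In the first sum write $D\Delta^\nu w_j=H_{j+1}-H_j$, where $H_j=D\Delta^{\nu-1}w_j=O(s^{\nu-1})$. By (13) and the monotonicity of $K_j$, both the maximum and the total variation of the sequence $K_jR_j$ are $O(N^{\nu-1}\delta^\nu)$. Summation by parts therefore bounds this sum by $Cs^{\nu-1}N^{\nu-1}\delta^\nu=C\delta^{2\nu-1}$. □

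We now define the control set. For an integer $q\ge1$ put

$$\delta=h/q,\qquad s=\delta^{2\nu},\qquad\mu=\delta^{4\nu^2},\qquad\Gamma=\{j\delta+ls:\ 0\le j<q,\ 0\le l<2\nu\}.$$

Let $A_h^q$ consist of the constant control $a_0$ and the following pulses. For $1\le i\le m$ and $t\in\Gamma\cup(\Gamma+\mu)$, the pulse equals $a_i$ on $[t,t+\mu^2[$ and $a_0$ elsewhere. For small $h_0$ all these intervals lie in $[0,h[$. The set $A_h^q$ has $1+4\nu mq$ elements and at most $8\nu q$ switching times.

**Theorem 5** *Let $\nu\ge2$. Then for all $q\ge1$*

$$\operatorname{amb}\big(A_h^q,\ (h/q)^{16\nu^2}\big)\le C\,(h/q)^{2\nu}.$$

**Proof.** Take two $\mu^4$-close problems. By Lemma 4.1 it suffices to show that

$$|\Phi_a-\tilde\Phi_a|\le Ch\delta^{2\nu}\qquad\text{for all measurable }a.\tag{14}$$

The proof of (14) uses only the norm bounds and the estimate $|\Phi_a-\tilde\Phi_a|\le C\mu^4$ for $a\in A_h^q$. Mollifying the $f_i$ and $g_i$ of both problems preserves the norm bounds and changes all maps $\Phi_a,\tilde\Phi_a$ by an arbitrarily small amount. We may therefore assume that the data are smooth.

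Fix $i$ and put

$$Z_t=\mathcal T_tZ^i,\qquad\tilde Z_t=\tilde{\mathcal T}_t\tilde Z^i,\qquad E_t=\tilde Z_t-Z_t,$$

where $\tilde{\mathcal T}_t$ is formed with $\tilde Y$. These families satisfy (9), and

$$\partial_tE_t=[\tilde Y,E_t]+[\eta,Z_t].\tag{15}$$

*Step 1: the observed times.* For the pulse at $t$, (8) and (9) give $\Pi_a=\mathrm{id}+\mu^2Z_t+O(\mu^4)$. Since $\Pi_a=\Phi_{a_0}^{-1}\circ\Phi_a$, we also have $|\Pi_a-\tilde\Pi_a|\le C\mu^4$. Hence $|E_t|\le C\mu^2$ for $t\in\Gamma\cup(\Gamma+\mu)$. As $\partial_t^2E_t$ is bounded, Taylor's formula gives

$$|E_t|\le C\mu^2,\qquad|\partial_tE_t|\le C\mu\qquad\text{for }t\in\Gamma.\tag{16}$$

*Step 2: the brackets on the diagonals.* Let $\Lambda$ denote convolution in $\xi$ with a standard mollifier of radius $\mu$. For $t\in\Gamma$ and $0\le\sigma\le\delta$, we apply $\mathcal T_\sigma$ to (15) and obtain

$$[\mathcal T_\sigma\eta,Z_{t+\sigma}]=\mathcal T_\sigma\partial_tE_t-[\mathcal T_\sigma\tilde Y,\mathcal T_\sigma E_t].$$

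By (16), the first term on the right is $O(\mu)$. In the second term, $\mathcal T_\sigma\tilde Y$ is bounded together with its first derivative, and $\mathcal T_\sigma E_t=O(\mu^2)$. After applying $\Lambda$, we remove the derivative from $\mathcal T_\sigma E_t$ by integration by parts. This costs a factor $C/\mu$. Thus

$$|\Lambda[\mathcal T_\sigma\eta,Z_{t+\sigma}]|\le C\mu\qquad\text{for }t\in\Gamma,\ 0\le\sigma\le\delta .$$

*Step 3: the brackets at all times.* For each $0\le j<q$ we apply Lemma 4.3 with $U_\sigma=\mathcal T_\sigma\eta$, $W_t=Z_{j\delta+t}$ and $\epsilon=C\mu$. The mean is the value of $\Lambda$ at a given point. We have $s=\delta^{2\nu}$ and $(\delta/s)^{2\nu-1}\mu=\delta^{4\nu-1}$. Hence

$$|\Lambda[\eta,Z_t]|\le C\delta^{2\nu-1}\qquad\text{for }0\le t\le h.\tag{17}$$

*Step 4: integration.* Since $E_t$, $DE_t$, $D\tilde Y$ and $D^2\tilde Y$ are bounded, we have $\Lambda[\tilde Y,E_t]=[\tilde Y,\Lambda E_t]+O(\mu)$. By (15) and (17), the field $\bar E_t=\Lambda E_t$ satisfies

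$$\partial_t\bar E_t-D\bar E_t\,\tilde Y=-D\tilde Y\,\bar E_t+O(\delta^{2\nu-1}).$$

We integrate along the flow of $-\tilde Y$, separately on each interval $[j\delta,(j+1)\delta]$. By (16) the initial value is $O(\mu^2)$, so Gronwall's lemma gives $|\bar E_t|\le C\delta^{2\nu}$. Since $|E_t-\bar E_t|\le C\mu$, we conclude that

$$|\tilde{\mathcal T}_t\tilde Z^i-\mathcal T_tZ^i|\le C\delta^{2\nu}\qquad\text{for }0\le t\le h,\ 1\le i\le m .$$

The fields $\mathcal T_tZ^i$ are uniformly Lipschitz. Therefore $|\Pi_a-\tilde\Pi_a|\le Ch\delta^{2\nu}$ for every measurable $a$. Together with (8) and $|e^{hY}-e^{h\tilde Y}|\le C\mu^4$, this proves (14). □

### 4.4 The optimal orders

Let $\mathcal E_S(h)$ be the infimum of $\operatorname{amb}(A_h,0)$ over all finite sets $A_h$ with at most $S$ switching times.

**Theorem 6** *For the class $\mathcal P_\nu$ and $h\le h_0$,*

$$\begin{aligned}
c\,h^\nu&\le\mathcal E_0(h)\le C\,h^\nu&&\text{for }\nu\ge1,\\
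c\,(h/S)^{2}&\le\mathcal E_S(h)\le C\,h^2&&\text{for }\nu=1,\ S\ge2,\\
c\,(h/S)^{2\nu}&\le\mathcal E_S(h)\le C\,(h/S)^{2\nu}&&\text{for }\nu\ge2,\ S\ge8\nu .
\end{aligned}$$

*The scheme* FIT *attains each upper bound with a number of samples, and an inverse observation accuracy, that are polynomial in $(S+1)/h$.*

**Proof.** The lower bounds are Theorem 2 with $q=1$ and Theorem 3(a). The ambiguity is nondecreasing in $\varepsilon$. The upper bounds therefore follow from Proposition 4.2, Theorem 4 and Theorem 5 with $q=\lfloor S/(8\nu)\rfloor$.

Let $\varepsilon_*$ be the tolerance in the respective result, that is $h^{\nu+1}$, $h^5$ or $(h/q)^{16\nu^2}$. In Lemma 2.2 we take $\varepsilon=\varepsilon_*/4$ and $k=c\varepsilon_*$. This requires $O(|A_h|\varepsilon_*^{-n})$ samples. □

All three upper bounds were obtained through Lemma 4.1, so they hold for the cost of every control. A nearly optimal control of the fitted problem is therefore nearly optimal for the true problem, with an additional loss of the same order.

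## 5 Conclusions

On the class $\mathcal P_\nu$, observations at time step $h$ determine the optimal value function to order $\nu$ if the controls are constant. A bounded number of suitable switches raises the order to $2\nu$, and no bounded number raises it further. By Theorem 2, a bounded number of equidistant switches does not give this gain. By Theorem 1, the Q-function cannot realize it without exponentially many control functions. Theorem 3(b) shows that, at polynomial observation accuracy, a fixed number of arbitrary measurable controls can improve on $h^{2\nu}$ by at most a power of $\log(1/h)$.

Several questions remain open. For $\nu=1$ our bounds are sharp in $h$ but not in $S$. We have not treated dimension one, or exact observations of controls with infinitely many switches. The accuracy demanded in Theorems 4 and 5 is high, and we have not tried to minimize it. Finally, the examples of sections 3.3 and 3.4 depend on $h$, and the control acts in them only through the cost. They do not exclude better rates on smaller classes, for instance under controllability assumptions.
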